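# Coordinating guiding vector fields at constant speed: global convergence and a sharp threshold for the path parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinating vector field of Yao, Garcia de Marina, Sun and Cao brings a team of robots into formation on prescribed paths from any initial state. Fixed-wing aircraft do not fly its integral curves, because each aircraft normalizes its own part of the field to a constant speed. We ask whether coordination survives this step. The graph is undirected and connected, and the normalizing denominator is given an arbitrarily small positive floor.

Suppose first that the path parameters are proportional to arc length and that the speeds are compatible with the formation. Then convergence is global for all closed paths and all gains. For general paths of bounded curvature and scalar gains, it is global if and only if all paths but at most one have an infinite total gap between arcs and chords.

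For other parameterizations, we study identical robots with a scalar gain and zero offsets on a common closed path $f$. The formation is locally exponentially stable whenever $\max\|f'\|^2-\min\|f'\|^2\le 2$, and the constant $2$ is sharp for every graph and all gains. Finally, every regular closed curve, including the circle, has a parameterization for which coordination fails from almost every initial state when the gains are small.

## I. Introduction

A fixed-wing aircraft has little authority over its speed, so it can gain or lose ground on its partners only by changing the distance that it flies. In the flight test of [1], an aircraft that ran ahead was seen to leave the curve slightly and let its partner catch up. The convergence theorem of [1] does not explain this behavior, since it concerns robots that speed up and slow down as the guiding vector field dictates. An aircraft instead divides its field by the length of the physical component. For one robot, this only changes the time scale. For a team, the divisors differ between robots, and the trajectories themselves change. In this paper, we study when the normalized field still coordinates the team.

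**Related work:** The coordinating vector field [1], [2] adds a consensus term to the singularity-free field of [3]. For a Dubins-car-like model, [1, Theorem 2] shows that the headings align with the field. It is then suggested in [1, Remark 3] that the robots inherit the convergence of the integral curves, with the analysis left for future work. Xiao et al. [4] point out that the normalizing denominator always has zeros, and they design a different single-robot field whose speed converges to a prescribed value. The coordinating field is applied to constant-speed unicycles, together with collision avoidance, in [5]. We know of no convergence analysis for the individually normalized field.

Other controllers are designed specifically for constant speed. There are results for circles [6], local results for simple closed planar curves [7], and results for polar curves [8]. The method of [9] coordinates aircraft by changing the radii of their circles. Its recent development [10] treats circles and ellipses on acyclic graphs, with explicit regions of attraction. That work also allows bounded actuation and mismatched speeds, which our global theorems do not. On straight lines, [11] adds deliberate oscillations. These methods build the exchange of distance for time into the controller. The field of [1] has no term designed for that purpose.

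**Contributions:** We show that the outcome depends on how the paths are parameterized.

1. For parameters proportional to arc length and compatible speeds, the normalized field, with an arbitrarily small floor on its denominator, has a global Lyapunov function. It coordinates the team from every initial state on arbitrary closed paths, in any dimension, on any connected graph and for all gains (Theorem 1). The paths may differ and may intersect themselves.
2. In the same setting with scalar gains, we characterize the paths of bounded curvature, closed or not, for which convergence is global (Theorem 2).
3. For identical robots with a scalar gain and zero offsets on a closed path, we find exactly which ranges of $\|f'\|$ guarantee local exponential stability (Theorem 3).
4. For such teams, every regular closed curve can be reparameterized so that, for small gains, almost no trajectory reaches the formation (Theorem 4).

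The speed that we hold constant is the full speed in $\mathbb R^n$. This covers level flight of the aircraft model of [1] (Section V), but not its separate climb channel.

**Notations:** A prime denotes differentiation with respect to the path parameter, and a dot with respect to time. The norm $\|\cdot\|$ is Euclidean. A path is *closed* if its parameterization is periodic, and *regular* if its derivative never vanishes. The constant $C$ may change from line to line. **Graphs:** There are $N\ge2$ robots in $\mathbb R^n$, $n\ge2$. Their undirected communication graph has Laplacian matrix $L$, and $\mathbf 1$ is the vector of ones.

## II. Preliminaries

Robot $i$ has a position $x_i\in\mathbb R^n$, a virtual coordinate $w_i\in\mathbb R$ and a desired path $f_i:\mathbb R\to\mathbb R^n$. Its state is $\xi_i=(x_i,w_i)$, and its path-following error is $\Phi_i=x_i-f_i(w_i)$. We absorb the desired offsets of [1] by shifting the parameter of each path. We remove the sign $(-1)^n$ used there by reversing all parameters when $n$ is odd. The coordinating vector field is then

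$$
\mathfrak X_i=\begin{bmatrix}\chi_i\\ 1+f_i'(w_i)\cdot K_i\Phi_i+u_i\end{bmatrix},\qquad \chi_i=f_i'(w_i)-K_i\Phi_i,\qquad u=-k_cLw. \tag{1}
$$

Here $K_i$ is a positive diagonal matrix and $k_c>0$. The gains are *scalar* if $K_i=k_iI$. If the graph is connected and $f_i',f_i''$ are bounded, every solution of $\dot\xi_i=\mathfrak X_i$ satisfies $\Phi_i\to0$ and $Lw\to0$ [1, Theorem 1]. This holds for all gains and all such parameterizations.

A robot with constant speed $v_i>0$ uses $v_i\mathfrak X_i/\|\chi_i\|$ instead. This expression is undefined at the look-ahead point $x_i=f_i(w_i)+K_i^{-1}f_i'(w_i)$. We therefore fix an arbitrary $\varepsilon\in(0,1/4]$ and study

$$
\dot\xi_i=\frac{v_i\,\mathfrak X_i}{\max\{\|\chi_i\|,\ \varepsilon\|f_i'(w_i)\|\}}. \tag{2}
$$

The physical speed equals $v_i$, except in a neighborhood of size $O(\varepsilon)$ of the look-ahead point, where it is lower. The aircraft controller of [1] assumes that $\|\chi_i\|$ is bounded away from zero. Every trajectory of the unmodified normalized field with that property solves (2) for small enough $\varepsilon$.

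**Question:** For which paths, and which parameterizations of them, does (2) retain the convergence of the original field?

## III. Constant-speed coordination of multi-robot systems

### A. Mathematical problem formulation

**Problem 1.** Determine when the solutions of (2) meet both of the following objectives as $t\to\infty$:

1. (**Path Following**) $\Phi_i(t)\to0$ for all $i$.
2. (**Motion Coordination**) $w_i(t)-w_j(t)\to0$ for all $i,j$.

We say that such a solution *coordinates*. Two assumptions hold throughout.

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $f_i$ is regular and of class $C^2$, with $f_i'$ and $f_i''$ bounded.

The right-hand side of (2) is then locally Lipschitz. We call
$$\mathcal F=\{\Phi_1=\dots=\Phi_N=0,\ Lw=0\}$$
the *formation*. It is invariant exactly when the functions $v_i/\|f_i'(\cdot)\|$ coincide. In this section, we ensure this as follows.

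**Assumption 3.** Each $\|f_i'\|$ is a constant $\rho_i$, and $v_i/\rho_i$ does not depend on $i$.

For example, robots with equal speeds may keep any prescribed arc distances along their paths. We rescale time so that $v_i=\rho_i$.

### B. Design of the Lyapunov function

Let $T_i=f_i'(w_i)/\rho_i$ be the unit tangent. Split the scaled error into tangential and normal parts,
$$e_i:=K_i\Phi_i/\rho_i=a_iT_i+b_i,\qquad b_i\perp T_i,$$
and define

$$
M_i=\max\{\|T_i-e_i\|,\varepsilon\},\quad \nu_i=\frac{T_i-e_i}{M_i},\quad p_i=1-\nu_i\cdot T_i,\quad q_i=\dot w_i-1,\quad m_i=1+\rho_i^2 .
$$

Thus $\|\nu_i\|\le1$ and $0\le p_i\le2$. To treat heading errors later, we add a disturbance $d_i(t)$ to the physical velocity, so that $\dot x_i=\rho_i(\nu_i+d_i)$. System (2) is the case $d_i=0$. We omit the index when a formula concerns a single robot.

The last row of (2) reads $M(1+q)=1+\rho^2a+u$, while the definition of $p$ gives $M(1-p)=1-a$. Hence

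$$
\dot e=K(\nu-T-qT+d),\qquad M(q+p)=u+ma. \tag{3}
$$

Since $\|\nu\|\le1$ and $e=(1-M)T+M(T-\nu)$, we also have

$$
\|\nu-T\|^2\le2p,\qquad \|b\|^2\le2M^2p. \tag{4}
$$

Define

$$
V=\frac12\sum_i\bigl(1+\rho_i^{-2}\bigr)\Phi_i^\top K_i\Phi_i+\frac{k_c}2w^\top Lw,\qquad D=\sum_i(p_i+q_i^2).
$$

Without the factors $1+\rho_i^{-2}$, the function $V$ is the quadratic form associated with the original field in [1], [2]. Adding individual storage functions to a Laplacian potential is the passivity method of [12]. The next lemma shows that this particular weight makes the method work after normalization.

**Lemma 1.** *Under Assumption 3,*

$$
\dot V\le-\frac\varepsilon2D+\sum_im_i\,e_i\cdot d_i. \tag{5}
$$

*If the $d_i$ are continuous and integrable on $[0,\infty)$, then every solution exists for all $t\ge0$. Moreover, $V$, $M_i$ and $q_i$ are bounded, $D$ is integrable, and*

$$
q_i\to0,\qquad \nu_i-T_i\to0,\qquad b_i\to0,\qquad u_i+m_ia_i\to0. \tag{6}
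$$

*Proof.* The first term of $V$ equals $\frac12\sum_im_ie_i^\top K_i^{-1}e_i$. Since $\sum_iu_i=0$, the derivative of the second term is $-\sum_iu_iq_i$. By (3),

$$
\dot V=-\sum_i\bigl[m_i\,e_i\cdot(T_i-\nu_i)+M_iq_i(q_i+p_i)\bigr]+\sum_im_i\,e_i\cdot d_i .
$$

Now $e\cdot(T-\nu)=(1-M)p+M\|T-\nu\|^2$. If $\|\nu\|=1$, this equals $(1+M)p$. Otherwise $M=\varepsilon\le1/4$, and it is at least $(1-M)p$. In both cases,
$$e\cdot(T-\nu)\ge(M+\tfrac12)p.$$
Also, $q(q+p)\ge\frac12q^2-\frac12p^2\ge\frac12q^2-p$. As $m\ge1$, each bracket is at least $\frac12(p+Mq^2)$. This proves (5).

It follows that

$$
\sqrt{V(t)}\le\sqrt{V(0)}+C\int_0^t\sum_i\|d_i\|. \tag{7}
$$

Therefore $e_i$, $u_i$, $M_i$ and $q_i$ are bounded, and the solution exists for all $t\ge0$. Integrating (5) shows that $D$ is integrable.

The functions $e_i,u_i,T_i$ are bounded and uniformly continuous in time, and $D$ is a continuous function of them. Hence $D$ is uniformly continuous. An integrable, uniformly continuous function tends to zero (Barbalat's lemma), so $D\to0$. Equations (3) and (4) now give (6). ∎

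### C. Convergence analysis

Lemma 1 does not force the tangential errors $a_i$ to vanish. That requires the paths to bend.

**Theorem 1.** *Let Assumption 3 hold and let all paths be closed. Then, for all gains, every solution of (2) coordinates, and the floor in (2) is inactive after a finite time. The same holds with continuous, integrable disturbances $d_i$.*

*Proof.* Consider a robot whose path has period $P$. By (3) and (6),
$$\sup_{0\le h\le2P}\|e(t+h)-e(t)\|\to0.$$
For large $t$, the coordinate $w$ sweeps a full period during $[t,t+2P]$. Since $b\to0$, the component of $e(t)$ normal to any fixed tangent of the path tends to zero. A regular closed path has two linearly independent tangents, so $e\to0$.

This holds for every robot. By (6), $u\to0$, and Assumption 1 gives motion coordination. Finally, $\|T_i-e_i\|\to1>\varepsilon$. ∎

For general paths, the amount of bending needed can be determined exactly. Define the *chord deficit* of path $i$ by

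$$
\Sigma_i=\int_0^\infty\Bigl(1-\frac{\|f_i(w+1)-f_i(w)\|}{\rho_i}\Bigr)dw\ \in[0,\infty].
$$

The integrand is the fraction of an arc's length that is saved by flying along its chord. It equals $1-\|\bar T(w)\|$, where $\bar T(w)=\int_0^1T(w+h)\,dh$.

**Lemma 2.** *Consider a path with $\|f'\|$ constant.*

1. *Suppose that a $C^1$ unit vector function $\eta$ satisfies $\eta-T\in L^2(w_0,\infty)$ and $\eta'\in L^2(w_0,\infty)$ for some $w_0$. Then $\Sigma<\infty$.*
2. *If $\Sigma<\infty$, there is a function $E\in L^1(1,\infty)$ that bounds each of $\|\bar T-T\|^2$, $|1-\bar T\cdot T|$, $\|\bar T'\|^2$ and $|T\cdot\bar T'|$.*

*Proof.* For part 1, integrate over $w\ge w_0$ the inequality

$$
1-\|\bar T(w)\|\le1-\eta(w)\cdot\bar T(w)=\frac12\int_w^{w+1}\|T(r)-\eta(w)\|^2dr\le\int_w^{w+1}\bigl(\|T-\eta\|^2+\|\eta'\|^2\bigr).
$$

For part 2, let $g(h)=\|T(\cdot+h)-T\|_{L^2(1,\infty)}$ for $h\ge0$. Integrating the identity

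$$
1-\|\bar T(w)\|^2=\frac12\int_0^1\!\!\int_0^1\|T(w+h)-T(w+r)\|^2\,dh\,dr \tag{8}
$$

over $w\ge0$ shows that $\int_0^1(1-h)g(h)^2dh<\infty$. The function $g$ is subadditive. From $g(h)\le2g(h/2)$ we obtain $g\in L^2(0,1)$, and from $g(1)\le g(h)+g(1-h)$ we obtain $g(1)<\infty$. Hence

$$
E(w)=\int_0^1\|T(w+h)-T(w)\|^2dh+\|T(w+1)-T(w)\|^2
$$

is integrable on $(1,\infty)$. Its first term equals $2(1-\bar T\cdot T)$ and is at least $\|\bar T-T\|^2$. Its second term equals $\|\bar T'\|^2=-2T\cdot\bar T'$. ∎

**Theorem 2.** *Let Assumption 3 hold and let the gains be scalar.*

1. *Along every solution of (2), $\Phi_i\to0$ for each robot with $\Sigma_i=\infty$.*
2. *If at most one $\Sigma_i$ is finite, then every solution coordinates.*
3. *If at least two $\Sigma_i$ are finite, then arbitrarily near each point of $\mathcal F$ there are initial states whose solutions do not coordinate.*

*Proof.* Put $z_i=w_i-t$ and $a=(a_1,\dots,a_N)$. If $a(t)\to0$, the solution coordinates by (6). Otherwise there are times $t_l\to\infty$ with $a(t_l)\to a^*\ne0$. Let
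$$J=\{j:a_j^*\ne0\},\qquad c=\tfrac12\min_{j\in J}|a_j^*|.$$
For large $l$, let $I_l$ be the maximal interval starting at $t_l$ on which $|a_j|>c$ for all $j\in J$. We write $\Delta$ for an increment from $t_l$ to $t\in I_l$. The symbol $o(1)$ denotes a quantity that tends to zero as $l\to\infty$, uniformly in $t\in I_l$.

*Step 1: robots in $J$ gain or lose almost no ground.* Fix a robot in $J$, and set $\eta=\operatorname{sgn}(a)\,e/\|e\|$ on $I_l$. By (3) and (4),

$$
\|\eta-T\|^2=2\Bigl(1-\frac{|a|}{\|e\|}\Bigr)\le\frac{2\|b\|^2}{c^2}\le CD,\qquad\|\dot\eta\|^2\le\frac{\|\dot e\|^2}{c^2}\le CD. \tag{9}
$$

Since $e\cdot\dot\eta=0$, equation (3) gives

$$
\frac d{dt}\Bigl(z+\frac{e\cdot\eta}k\Bigr)=q(1-\eta\cdot T)-p+(\eta-T)\cdot(\nu-T).
$$

The right-hand side is at most $CD$ in absolute value, and $D$ is integrable. Moreover, $|e\cdot\eta-a|\le\|b\|\to0$. Thus

$$
\Delta(z_j+a_j/k_j)=o(1),\qquad j\in J. \tag{10}
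$$

The differences $z_i-z_j$ are bounded because $V$ is. So (10) also shows that all $\Delta z_i$ are bounded, uniformly in $l$ and $t$.

*Step 2: $a(t)$ converges.* By (6), $b_i\to0$ and $k_c(Lz(t_l))_i\to m_ia_i^*$. Expanding the quadratic form $V$ about its value at $t_l$ yields

$$
\Delta V=\sum_im_ia_i^*\,\Delta\Bigl(z_i+\frac{a_i}{k_i}\Bigr)+\sum_i\frac{m_i}{2k_i}(\Delta a_i)^2+\frac{k_c}2\Delta z^\top L\,\Delta z+o(1).
$$

The left-hand side is $o(1)$, since $V$ decreases to a limit. The first sum is $o(1)$ by (10) and the definition of $J$. The two quadratic terms are nonnegative, so $\Delta a=o(1)$. Consequently $I_l=[t_l,\infty)$ for large $l$, and $a(t)\to a^*$.

*Step 3: parts 1 and 2.* For $j\in J$, the bounds (9) now hold for all large $t$. Since $\dot w_j\to1$, we may regard $\eta$ as a function of $w_j$. Part 1 of Lemma 2 then gives $\Sigma_j<\infty$. A robot with $\Sigma_i=\infty$ therefore lies outside $J$, and $e_i\to0$. This proves part 1.

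By (6) and $\sum_iu_i=0$, we have $\sum_im_ia_i^*=0$. The nonempty set $J$ must therefore have at least two elements. This proves part 2.

*Step 4: part 3.* Suppose that $\Sigma_1,\Sigma_2<\infty$. Let $E_1,E_2$ be given by Lemma 2, and put $\zeta(R)=\int_R^\infty(E_1+E_2)$ for $R\ge1$. Start with all $\Phi_i=0$, with $w_1=R+\delta$, and with $w_i=R$ for $i\ne1$, where $\delta>0$ is small.

In this step, $C$ is independent of $R$ and $\delta$. We have $V(0)\le C\delta^2$. By (5) and the last row of (2), for all $t\ge0$,
$$\|e_i\|+|q_i|\le C\delta,\qquad \dot w_i\ge\tfrac12,\qquad \int_0^\infty D\le C\delta^2.$$
For robots 1 and 2, define $s=z+e\cdot\bar T(w)/k$. By (3),

$$
\dot s=q(1-\bar T\cdot T)-p+(\bar T-T)\cdot(\nu-T)+\frac{1+q}k\bigl(a\,T\cdot\bar T'+b\cdot\bar T'\bigr).
$$

Hence $|\dot s|\le C(D+\delta E+\sqrt{DE})$, with $E$ evaluated at $w(t)$. Also $\int_0^\infty E(w(t))\,dt\le2\zeta(R)$. The Cauchy–Schwarz inequality gives

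$$
|s(t)-s(0)|\le C\delta\bigl(\delta+\zeta(R)+\sqrt{\zeta(R)}\bigr).
$$

For all large $R$ and all small $\delta$, this is at most $\delta/4$. Then $s_1-s_2\ge\delta/2$ for all time, whereas a coordinating solution has $s_1-s_2\to0$.

Finally, take a point of $\mathcal F$ with $w=w_0\mathbf 1$, and fix a large $R\ge w_0$. Follow the above solutions backward for time $R-w_0$. By continuous dependence on initial states, the resulting states tend to the given point as $\delta\to0$. ∎

**Remark 1.** The last limit in (6) suggests a reading of the flight test in [1]. A leading robot has $u_i<0$, and hence $a_i>0$: it sits ahead of its reference point along the tangent. When the tangent turns, this offset points to the outside of the bend, where the route is longer.

## IV. Dependence on the path parameterization

The Lissajous curve flown in [1] is not parameterized by arc length. Nonconstant $\|f'\|$ is compatible with an invariant formation when the desired offsets are zero, as they were in that flight. We now replace Assumption 3 by the following.

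**Assumption 4.** All robots have the same speed $v$, the same scalar gain $k$ and the same $P$-periodic path $f$, with zero offsets.

We write $\rho(w)=\|f'(w)\|$ and $T=f'/\rho$.

### A. Linearized error dynamics

After identifying $w$ with $w+P\mathbf 1$, the formation $\mathcal F$ is a periodic orbit of (2). Near it, the floor is inactive and the field is $C^1$. We use two standard facts.

- If all Floquet multipliers, apart from one copy of the trivial multiplier $1$, have modulus less than one, then the orbit is locally exponentially stable [14, Ch. IX].
- If some multiplier has modulus greater than one, we call the orbit *linearly unstable*. In that case, the points of a local section whose forward returns all stay sufficiently near the orbit lie on a $C^1$ disc of positive codimension in the section. This is the center-stable manifold theorem [15, Theorem III.7].

In the second case, every coordinating solution meets that disc. Since the flow of (2) is locally Lipschitz, *linear instability implies that the initial states of coordinating solutions form a set of measure zero.*

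Let $\ell(w)=\int_0^w\rho$ be the arc length, and let $y_i=\ell(w_i)-vt$. In this section, $a_i$ and $b_i$ denote the components of the unscaled error, so that $\Phi_i=a_iT+b_i$. To first order about the solution $\Phi=0$, $y=0$,
$$\|\chi_i\|=\rho-ka_i,\qquad \chi_i/\|\chi_i\|=T-kb_i/\rho,\qquad u=-k_cLy/\rho.$$
The linearization of (2) is therefore

$$
\dot y_i=\frac v\rho\bigl[k(1+\rho^2)a_i-k_c(Ly)_i\bigr],\qquad\dot\Phi_i=-\frac{vk}\rho b_i-T\dot y_i .
$$

We take the parameter $w$ of the formation as the independent variable, using $\dot w=v/\rho$, and diagonalize $L$. Each eigenvalue $\mu$ of $k_cL$ gives a *mode*

$$
y'=Aa-\mu y,\qquad\Phi'=-kb-Ty',\qquad A(w):=k\bigl(1+\rho(w)^2\bigr), \tag{11}
$$

with $y\in\mathbb R$ and $\Phi=aT+b\in\mathbb R^n$.

For $\mu=0$, the equation for $\Phi$ does not involve $y$, and $(\|\Phi\|^2)'\le-2k\|\Phi\|^2$. This mode contributes the trivial multiplier and $n$ multipliers inside the unit circle.

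For $\mu>0$, let $\alpha$ be the periodic solution of $\alpha'=\mu-(\mu+A)\alpha$. Explicitly,

$$
\alpha(w)=\mu\int_0^\infty\exp\Bigl(-\int_{w-r}^w(\mu+A)\Bigr)dr\ \in(0,1). \tag{12}
$$

Define

$$
\Gamma_\mu=2k+\frac{\alpha'}\alpha=2k+\frac\mu\alpha-\mu-A. \tag{13}
$$

This function depends on the gains and on $\rho$, but not on the shape of the path.

### B. A sharp threshold

**Lemma 3.** *Let $\mu>0$, and let $\rho$ be positive and $P$-periodic.*

1. *If $\Gamma_\mu>0$ everywhere, then for every $P$-periodic path with $\|f'\|=\rho$, all multipliers of (11) lie inside the unit circle.*
2. *If $\rho$ is smooth and $\Gamma_\mu<0$ somewhere, then there is a smooth closed planar path with $\|f'\|=\rho$ for which (11) has a multiplier greater than one. Its period is a multiple of $P$.*

*Proof.* For part 1, let
$$W=\frac{\|\Phi\|^2}\alpha+\frac{y^2}{1-\alpha}.$$
Weighting by a positive periodic solution is an idea taken from the general relative entropy method [13]. Put
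$$X=\frac a\alpha,\quad Y=\frac y{1-\alpha},\quad F_1=A\alpha,\quad F_2=\mu(1-\alpha).$$
Then $y'=F_1X-F_2Y$ and $\alpha'=F_2-F_1$. Using $(\|\Phi\|^2)'=-2k\|b\|^2-2ay'$, we find

$$
\begin{aligned}
W'&=-\frac{\Gamma_\mu}\alpha\|b\|^2+(F_1-F_2)(X^2-Y^2)-2(F_1X-F_2Y)(X-Y)\\
&=-\frac{\Gamma_\mu}\alpha\|b\|^2-(F_1+F_2)(X-Y)^2\le0.
\end{aligned}
$$

Suppose that $W'=0$ throughout a period. Then $b=0$ and $X=Y=a+y$. Substituting $\Phi=aT$ in (11) gives $(a+y)'=0$ and $aT'=0$. Thus $X$ is constant and $X\alpha T'=0$. A closed path has $T'\not\equiv0$, so $X=0$ and the solution is zero.

It follows that the period map strictly decreases the positive definite form $W$ on every nonzero vector. This proves part 1.

For part 2, choose a smooth, nonzero, $P$-periodic function $\psi\ge0$ supported where $\Gamma_\mu<0$. Set $\omega=(\psi'+k\psi)/\alpha$. Integration by parts gives

$$
\int_0^P\omega\psi=\frac12\int_0^P\frac{\Gamma_\mu\psi^2}\alpha<0,\qquad\Omega:=\int_0^P\omega=\int_0^P\frac{(\Gamma_\mu-k)\psi}\alpha<0. \tag{14}
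$$

Consider the planar path with $f'=\rho(\cos\vartheta,\sin\vartheta)$ and $\vartheta'=\delta\omega$, where $\delta$ is small. Identify $b$ with its coordinate along the left unit normal, and put $s=a+y$. Then (11) becomes the $P$-periodic system

$$
s'=\delta\omega b,\qquad a'=\mu s-(\mu+A)a+\delta\omega b,\qquad b'=-kb-\delta\omega a.
$$

At $\delta=0$, its multipliers are $1$, $\exp(-\int_0^P(\mu+A))$ and $e^{-kP}$. The first is simple and belongs to the solution $(s,a,b)=(1,\alpha,0)$. It continues to a real multiplier $\Lambda(\delta)$. Both $\Lambda$ and the corresponding solution, normalized by $s(0)=1$, are analytic in $\delta$.

On $[0,P]$, write $b=\delta b_1+O(\delta^2)$. Then $b_1'=-kb_1-\omega\alpha$ and $b_1(P)=b_1(0)$, so $b_1=-\psi$. By (14), for small $\delta\ne0$,

$$
\Lambda=s(P)=1-\delta^2\int_0^P\omega\psi+O(\delta^3)>1.
$$

It remains to close the path. Take $\delta=2\pi/(l|\Omega|)$ with a large integer $l\ge2$. Then $f'(w+P)$ is $f'(w)$ rotated by $-2\pi/l$. Hence $\int_0^{lP}f'=0$, and $f$ is $lP$-periodic. Over this period, (11) has the multiplier $\Lambda^l>1$. ∎

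**Theorem 3.** *Consider teams satisfying Assumption 4. Fix any connected graph, any $k,k_c,v>0$, and numbers $0<\rho_-\le\rho_+$.*

1. *If $\rho_+^2-\rho_-^2\le2$, then $\mathcal F$ is locally exponentially stable for every closed path with $\rho_-\le\|f'\|\le\rho_+$.*
2. *If $\rho_+^2-\rho_-^2>2$, then there is a smooth closed planar path with $\rho_-\le\|f'\|\le\rho_+$ for which $\mathcal F$ is linearly unstable. On this path, coordination fails from almost every initial state.*

*Proof.* Let $\mu>0$. If $\rho$ is constant, then $\Gamma_\mu=2k$. Otherwise (12) gives the strict inequality $\alpha<\mu/(\mu+\min A)$. By (13),

$$
\Gamma_\mu>2k-(\max A-\min A)\ge k\,(2-\rho_+^2+\rho_-^2).
$$

Part 1 follows by applying Lemma 3 to each nonzero mode.

For part 2, fix a nonzero eigenvalue $\mu$ of $k_cL$. For $H>1$, choose a smooth periodic $\rho$ with values in $[\rho_-,\rho_+]$, such that $\rho=\rho_-$ on $[-H,-1/H]$ and $\rho(0)=\rho_+$. As $H\to\infty$, dominated convergence in (12) gives
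$$\frac{\mu}{\alpha(0)}\to\mu+k(1+\rho_-^2).$$
Therefore $\Gamma_\mu(0)\to k(2-\rho_+^2+\rho_-^2)<0$. For large $H$, Lemma 3 supplies the path. ∎

### C. Instability on any closed curve

The unstable paths of Theorem 3 have specially chosen shapes. For small gains, the parameterization alone can cause instability.

**Theorem 4.** *Every regular closed $C^2$ curve in $\mathbb R^n$ has a regular periodic $C^2$ reparameterization with the following property. Under Assumption 4, for every connected graph and all sufficiently small $k,k_c>0$, the formation is linearly unstable, and coordination fails from almost every initial state.*

*Proof.* *Step 1: an instability test.* With $Z=(\Phi,y)$, the mode (11) reads $Z'=B(w)SZ$, where

$$
B=\begin{bmatrix}-(I+\rho^2TT^\top)&T\\(1+\rho^2)T^\top&-1\end{bmatrix},\qquad S=\operatorname{diag}(kI,\mu).
$$

Let $\langle\cdot\rangle$ denote the average over one period in $w$. Define
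$$G=I+\langle\rho^2TT^\top\rangle,\qquad\Theta=\langle(1+\rho^2)T\rangle^\top G^{-1}\langle T\rangle.$$
In the Peano–Baker series for the period map $\mathcal M$, every term after the identity ends with the factor $S$. Hence
$$\mathcal M=I+\bigl(P\langle B\rangle+O(k+\mu)\bigr)S.$$
Taking a Schur complement gives

$$
\det(I-\mathcal M)=k^n\mu P^{n+1}\bigl[(1-\Theta)\det G+O(k+\mu)\bigr].
$$

If $\Theta>1$, this is negative for all small $k,\mu>0$. The characteristic polynomial of $\mathcal M$ then has a real root greater than one. So it suffices to find a parameterization with $\Theta>1$.

*Step 2: a choice of tangents.* Let $\tau(\ell)$ be the unit tangent as a function of arc length. The number $\Theta$ can be computed within the span of the tangents. We work in that span and call its dimension $r$.

Choose a basis of tangents $\tau_1,\dots,\tau_r$. The sum of the coordinates of $\tau(\ell)$ in this basis is continuous and takes the value $1$. Its mean is zero because the curve is closed. Thus some tangent $\tau_0=\sum_{j\ge1}c_j\tau_j$ has $\sum_jc_j=1/2$.

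Some coefficient is positive, say $c_1$. Then $\tau_0,\tau_2,\dots,\tau_r$ is a basis, in which the coordinates of $\tau_1$ have sum $1+1/(2c_1)>1$. Exchange the labels $0$ and $1$. We obtain tangents $\tau_j=\tau(\ell_j)$ at distinct parameters, with $\tau_1,\dots,\tau_r$ a basis, and a vector $g$ such that

$$
g\cdot\tau_j=1\quad(1\le j\le r),\qquad g\cdot\tau_0>1. \tag{15}
$$

*Step 3: the parameterization.* Take smooth periodic bumps $\psi_0,\dots,\psi_r\ge0$ with equal integrals and disjoint supports near $\ell_0,\dots,\ell_r$. Put
$$h=\frac{1+\psi_1+\dots+\psi_r}{1+\psi_0}.$$
Parameterize the curve by $dw=d\ell/(\beta h)$ with $\beta>0$, so that $\rho=\beta h$. As $\beta\to\infty$,

$$
\Theta\to\Bigl(\int h\tau\,d\ell\Bigr)^{\!\top}\Bigl(\int h\tau\tau^\top d\ell\Bigr)^{-1}\frac{\int h^{-1}\tau\,d\ell}{\int h^{-1}d\ell}. \tag{16}
$$

Both $h-\sum_{j\ge1}\psi_j$ and $h^{-1}-\psi_0$ take values in $[0,1]$. Let the supports of the bumps shrink and their common integral tend to infinity. The right-hand side of (16) tends to

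$$
\Bigl(\sum_{j\ge1}\tau_j\Bigr)^{\!\top}\Bigl(\sum_{j\ge1}\tau_j\tau_j^\top\Bigr)^{-1}\tau_0=g\cdot\tau_0>1,
$$

where the equality follows from (15). Fix bumps for which the right-hand side of (16) exceeds one, and then fix a large $\beta$. ∎

**Remark 2.** Reparameterization does not affect the convergence of the original field [1], [3]. For a single constant-speed robot, only the stable mode $\mu=0$ is present. The instability in Theorems 3 and 4 therefore needs both the coupling and the individual normalization.

## V. Consequences for a Dubins-car-like model

In level flight, the aircraft model and controller of [1] take the form

$$
\dot x_i=v_i\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad
\dot w_i=v_i\frac{1+f_i'\cdot K_i\Phi_i+u_i}{\|\chi_i\|},\qquad
\dot\theta_i=\operatorname{Sat}\bigl(\dot\theta_i^d-k_\theta\sin\sigma_i\bigr). \tag{17}
$$

Here $\theta_i^d$ is the direction of $\chi_i$, the heading error is $\sigma_i=\theta_i-\theta_i^d\in(-\pi,\pi]$, and $k_\theta>0$. The function $\operatorname{Sat}$ clips its argument to an interval containing $0$ in its interior. We say that there is a *turning margin* if, for every $i$, both limits of this interval exceed $v_i\max|\kappa_i|$ in absolute value, where $\kappa_i$ is the signed curvature of path $i$.

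The hypotheses in the first part of the next result are those of [1, Theorem 2], imposed along a trajectory.

**Corollary 1.** *Let Assumption 3 hold with closed planar paths.*

1. *Consider a solution of (17) on $[0,\infty)$. Suppose that, for each $i$, $\inf_t\|\chi_i\|>0$ and $\sigma_i(0)\ne\pi$. Suppose also that $\sigma_i\ge0$ during upper saturation and $\sigma_i\le0$ during lower saturation. Then the solution coordinates.*
2. *If there is a turning margin, these conditions hold whenever $V(0)$ and all $|\sigma_i(0)|$ are sufficiently small.*

*Proof.* The sign conditions give $\sigma_i\dot\sigma_i\le-k_\theta\sigma_i\sin\sigma_i$, so $|\sigma_i|$ decays exponentially. Choose $\varepsilon$ so small that the floor in (2) is never active. The solution then obeys the disturbed system of Section III with $\|d_i\|\le|\sigma_i|$, and Theorem 1 applies.

For part 2, recall that $\chi_i=\rho_i(T_i-e_i)$. While $V$ and the heading errors are small, $\|\chi_i\|\ge\rho_i/2$, and (3) gives
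$$\dot\theta_i^d=v_i\kappa_i+O\bigl(\sqrt V+|\sigma_i|\bigr).$$
No saturation occurs during this time. Hence each $|\sigma_i|$ decreases exponentially, and (7) gives
$$\sqrt{V(t)}\le\sqrt{V(0)}+C\max_i|\sigma_i(0)|.$$
By continuity, sufficiently small initial errors remain small for all time. ∎

**Remark 3.** For planar paths with a turning margin, the local stability and linear instability statements of Theorems 3 and 4 also hold for (17). Near the formation, $\dot\sigma_i=-k_\theta\sin\sigma_i$. The linearization is therefore block triangular, and the headings add only stable multipliers. Thus the expectation in [1, Remark 3] is correct for level flight on closed paths under Assumption 3, but the stability of the original field does not carry over in general.

## VI. Examples

**Straight lines.** Let Assumption 3 hold with straight paths and scalar gains. Take any $z\in\mathbb R^N$ with $Lz$ small and nonzero, and set
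$$w=t\mathbf 1+z,\qquad b_i=0,\qquad a_i=k_c(Lz)_i/m_i.$$
Then $p_i=q_i=0$, and we have an exact solution of (2). Every robot is aligned with its field, but the coordination error never changes.

**Spirals.** Consider a planar path with constant $\|f'\|=\rho$ and curvature $\kappa(w)\sim cw^{-\gamma}$ as $w\to\infty$, where $c,\gamma>0$. By (8), $1-\|\bar T\|\sim\rho^2\kappa^2/24$. By Theorem 2, robots with equal speeds and scalar gains coordinate globally on this path exactly when $\gamma\le1/2$. They do so on a path that ends in an Archimedean spiral ($\gamma=1/2$), but not on one that ends in an outward logarithmic spiral ($\gamma=1$).

**Coverage paths.** Every bounded path with constant $\|f'\|$ has $\Sigma=\infty$. Otherwise, $\bar T'\in L^2(1,\infty)$ by Lemma 2, and $\|\bar T(w)\|\to1$ along some sequence $w\to\infty$. Along that sequence, $\|\int_w^{w+H}\bar T\|\to H$ for each $H>0$. This is impossible, because these integrals are bounded by $2\sup\|f\|/\rho$. Under its hypotheses, Theorem 2 therefore gives global coordination on bounded aperiodic paths as well.

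**The figure eight.** The ground track flown in [1] is $f(w)=225(\cos w,-\sin2w)$. For it,
$$\max\|f'\|^2-\min\|f'\|^2=(225\cdot17/8)^2.$$
The substitution $f(\beta w)$ is proposed in [1] as a way to reduce saturation. By Theorem 3, any $0<\beta\le8\sqrt2/3825\approx0.00296$ also makes level flight with zero offsets and equal speeds locally exponentially stable under (2). This holds for every connected graph, every common scalar gain and every $k_c$. We do not claim that the parameterization used in that flight is unstable.

## VII. Conclusions and future work

Individual normalization changes the convergence properties of the coordinating vector field. With parameters proportional to arc length and compatible speeds, system (2) converges globally on closed paths. For scalar gains, the chord deficit decides the matter on all paths of bounded curvature. With other parameterizations, a formation of identical robots with a scalar gain and zero offsets on a closed path is locally stable when $\|f'\|^2$ varies by at most $2$. No larger constant suffices, and an unsuitable parameterization with small gains defeats coordination even on a circle.

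Three questions remain open. We do not know whether the condition of Theorem 3 gives global convergence. We have not obtained a global result under turn-rate saturation. We have also not treated climbing flight, in which only the horizontal speed is normalized.
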